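\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{On the Rate of Convergence of Randomized Load Balancing to its Mean-Field Limit, Uniformly over Dispatching Rules and Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the steady-state mean-field error for $M$ identical servers with Poisson arrivals and load $\rho<1$, under any monotone dispatching rule that fills the sampled servers from the bottom up. The class includes least-workload-of-$d$, cancel-on-start redundancy and water-filling with arbitrary job sizes of finite mean. With exponential service it also includes shortest-queue-of-$d$, batch-filling and cancel-on-completion redundancy. If each arrival samples $d$ servers and gives work to at most $b$, the fraction of servers below any given level has Gaussian concentration and mean-square error at most $(700b/M+2d^2/M^2)/(1-\rho)^2$. The constants depend on neither the rule nor the job size distribution. For least-workload-of-$d$ with replacement, the mean-field waiting time distribution is within $350/(M(1-\rho)^2)$ of the true one, for every $d$. For $d=2$ and $\rho\ge0.9$, the worst-case error over job size distributions has exact order $\min\{1,1/(M(1-\rho)^2)\}$.
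\end{abstract}

\section{Introduction}

In randomized load balancing, a dispatcher inspects a few of $M$ servers and sends new work to the less loaded ones. The best known example is the power-of-two-choices \cite{Mit96,VDK96}, which is analyzed through its mean-field limit $M\to\infty$. Mean-field formulas are also used for the least-workload rule LL($d$) \cite{BLP12,HVH18}, for redundancy \cite{Gar17} and for batch-filling \cite{YSK15}. Bramson, Lu and Prabhakar \cite{BLP12} proved convergence of the stationary distributions for LL($d$) with general job sizes, and Shneer and Stolyar \cite{SS21} did so for a broad family of workload-based rules. These theorems do not say how many servers are needed for the formulas to be accurate.

Ying \cite{Yin16a} obtained rates of convergence for finite-dimensional models by Stein's method. In \cite{Yin16b}, which is our starting point, he treated the infinite-dimensional power-of-two-choices by truncation and obtained a mean-square error of $O((\log M)^3(\log\log M)^2/M)$. He noted that general conditions for infinite-dimensional systems seem hard to find, and listed batch-filling among the models whose rate is not understood. For the shortest-queue rule with exponential service, more is known. Luczak and McDiarmid \cite{LM06,LM07} proved concentration and an error of order $1/M$ at fixed load, and heavy traffic is studied in \cite{Yin17,HLY20,Kal26}. Gast \cite{Gas17} and Gast and Van Houdt \cite{GVH18} proved $1/M$ bounds for general smooth models with an exponentially stable equilibrium, and heterogeneous models are treated in \cite{Yin26}. The constants in the general bounds depend on the relaxation rate of the mean-field dynamics. This is an obstacle when job sizes are general. A job of size $L$ affects the system for a time of order $L$, so no relaxation rate holds uniformly over job size distributions.

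This paper makes three contributions. First, it gives four conditions on a dispatching rule that imply a non-asymptotic Gaussian concentration inequality around the mean-field limit, with absolute constants (Theorem~\ref{thm:main}). The conditions involve no smoothness, no stability estimate and no moment beyond the first. One consequence is a rate for batch-filling (Corollary~\ref{cor:bf}). Second, for LL($d$) with replacement, the mean-field waiting time distribution has error at most $350/(M(1-\rho)^2)$ for every $d$ and every job size distribution of finite mean (Theorem~\ref{thm:bias}). Third, for $d=2$ and $\rho\ge0.9$ these bounds are sharp up to an absolute factor (Theorem~\ref{thm:lower}). Hence the two-choice approximation is accurate uniformly over job size distributions if and only if $M(1-\rho)^2\to\infty$, that is, below the Halfin--Whitt scale \cite{HW81}. We know of no earlier rate for these rules that is uniform over job size distributions.

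The proof develops a preliminary step of \cite{Yin16b}. Lemma~4 there, following \cite{Mit96}, shows that the $\ell^1$ distance to equilibrium does not increase. We apply a one-sided form of this property to a family of slightly overloaded or underloaded profiles, which we call barriers. Averaging over the family controls the stochastic error, so the dynamics never have to be solved or differentiated. The test functions are Kruzhkov's entropies \cite{Kru70}, centered at stationary profiles as in Audusse and Perthame \cite{AP05}. Deriving $L^1$ contraction from monotonicity and conservation is the idea of Crandall and Tartar \cite{CT80}. Our conditions are close to the three structural properties emphasized in \cite{SS21}, from which we also borrow the use of servers with infinite workload.

\section{Bottom-up dispatching and its mean-field limit}

We treat two models together. In the \emph{workload model}, the state of a server lies in $\X=[0,\infty)$ and decreases at unit rate while positive. In the \emph{queue-length model}, it lies in $\X=\{0,1,\dots\}$ and decreases by one at rate $1$ while positive. In the second model, work means tasks and integrals over $\X$ are sums.

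Arrivals form a Poisson process of rate $\lambda M$ and carry i.i.d.\ marks $\xi$. An arrival samples $d$ servers uniformly and sees their sorted states $w=(w_1\le\dots\le w_d)$. A measurable \emph{rule} adds $a_i(w,\xi)\in\X$ to the $i$th of them, and at most $b\le d$ of the $a_i$ are nonzero. Let $T_\xi w$ be the sorted vector of new states. Sampling is without replacement, in which case $d\le M$ and we set $\delta=d/M$. If $b=1$ we also allow sampling with replacement, in which case we set $\delta=0$. The rule is also defined when some $w_i=\infty$, and we call such servers \emph{blocked}. Let
\[
n_x(w,\xi)=\#\{i:w_i\le x<w_i+a_i\},\qquad G_x(w)=E\int_{[0,x)}n_z(w,\xi)\,dz .
\]
Thus $G_x(w)$ is the expected amount of new work placed below level $x\le\infty$. A rule is \emph{bottom-up} if it has the following properties, where vectors are ordered coordinatewise.
\begin{itemize}
\item[(A1)] If $w\le w'$, then $T_\xi w\le T_\xi w'$.
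\item[(A2)] There is $\rho\in(0,1)$ such that $\lambda G_\infty(w)=\rho$ whenever no server is blocked.
\item[(A3)] For every $x$, $G_x(w)$ is nonincreasing in $w$.
\item[(A4)] If all but $j$ uniformly chosen entries of $w$ are blocked, the expected value of $G_x$ is at least $(j/d)G_x(w)$.
\end{itemize}
The following rules are bottom-up when their load is below one.
\begin{enumerate}
\item \emph{Least-loaded $k$ of $d$.} Here $a_i=\xi_i$ for $i\le k$ and $a_i=0$ otherwise, where $\xi_1,\dots,\xi_k$ are identically distributed with finite mean. For $k=1$ this is LL($d$) in the workload model, and shortest-queue-of-$d$ in the queue-length model with $\xi_1=1$. Larger $k$ gives batch sampling and cancel-on-start redundancy. We have $G_x(w)=\sum_{i\le k}E\min\{\xi_1,(x-w_i)^+\}$.
\item \emph{Water-filling} (workloads). Here $a_i=(\tau-w_i)^+$, with $\tau$ chosen so that $\sum_ia_i=\xi$, and $E\xi<\infty$. We have $G_x(w)=E\min\{\xi,\sum_i(x-w_i)^+\}$.
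\item \emph{Batch-filling} (queue lengths). Each of $k$ tasks in turn joins the currently shortest sampled queue. We have $G_x(w)=\min\{k,\sum_i(x-w_i)^+\}$.
\item \emph{Cancel-on-completion redundancy} (workloads). The replica sizes $\xi_1,\dots,\xi_d$ are i.i.d.\ exponential with mean one. With $\tau$ the $k$th smallest of the $w_i+\xi_i$, we set $a_i=\min\{\xi_i,(\tau-w_i)^+\}$. Replicas in service complete at rate one, so $G_x(w)=E\min\{k,\sum_i\1\{w_i+\xi_i\le x\}\}$.
\end{enumerate}
In each case (A1) holds because the new states are monotone in $w$ and sorting preserves order. For rule 3, apply this once per task. The formulas for $G_x$ give (A2) and (A3). In rule 1, (A4) holds because an unblocked server among the first $k$ stays among the first $k$. In the other rules it follows from
\[
\min\Big\{c,\sum_{i\in J}y_i\Big\}\ge\frac{\sum_{i\in J}y_i}{\sum_iy_i}\,\min\Big\{c,\sum_iy_i\Big\},\qquad y_i\ge0 .
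\]
The four properties are preserved when the mark chooses among several rules, so job classes can be mixed.

Let $U(x)$ be the fraction of servers whose state is at most $x$. In the queue-length model, $1-U(k-1)$ is the variable $s_k^{(M)}$ of \cite{Yin16b}. Let $\U$ be the complete lattice of nondecreasing functions $\X\to[0,1]$, and let $q_u(p)=\inf\{x:u(x)\ge p\}$ for $u\in\U$. An arrival sees $w=q_U(\mathbf p)$, where $\mathbf p$ is a sorted vector of $d$ \emph{ranks}. Before sorting, the ranks are independent and uniform on $(0,1]$. For sampling without replacement they are conditioned to have distinct values of $\lceil Mp_i\rceil$. The arrival lowers $U(x)$ by $n_x(w,\xi)/M$. For $u\in\U$ define
\[
A_M(u)(x)=\lambda E\,n_x(q_u(\mathbf p),\xi),\qquad
\Psi_M(u)(x)=\int_{[0,x)}A_M(u)=\lambda E\,G_x(q_u(\mathbf p)).
\]
Let $\Psi$ be the same operator with independent ranks. It does not depend on $M$. The mean-field equation is
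\begin{equation}\label{eq:mf}
u^*=1-\rho+\Psi(u^*).
\end{equation}
For LL($d$) this is the integral equation of \cite{HVH18}. For the power-of-two-choices its solution is $1-u^*(k-1)=\rho^{2^k-1}$.

\begin{lemma}\label{lem:psi}
Let $u\in\U$, $c\in[0,1]$ and $x,y\in\X$.
\begin{itemize}
\item[(i)] $\Psi$ and $\Psi_M$ preserve order and take values in $[0,\rho]$.
\item[(ii)] $\Psi(cu)\ge c\Psi(u)$.
\item[(iii)] $\Psi((u-\delta)^+)\le\Psi_M(u)\le\Psi((u+\delta)\wedge1)$.
\item[(iv)] $\Psi_M(u)(x)\ge\lambda G_x(y,\dots,y)\,u(y)$, and hence $\Psi_M(u)(\infty)\ge\rho\,u(\infty)$. The same holds for $\Psi$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from (A2) and (A3). A sample from $cu$ is a sample from $u$ in which each server is blocked independently with probability $1-c$, so (A4) gives (ii).

Part (iii) is trivial with replacement. Without replacement, draw the ranks one at a time. Given the earlier ranks, $p_i$ is uniform on a set $D$ of measure at least $1-\delta$. The variables $p_i'=|D\cap(0,p_i]|/|D|$ are independent and uniform, and $|p_i'-p_i|\le\delta$. Hence $q_{(u+\delta)\wedge1}(p_i')\le q_u(p_i)\le q_{(u-\delta)^+}(p_i')$, and (A3) applies.

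For (iv), suppose $j$ entries of $w$ are at most $y$. Raise them to $y$ and block the others. By (A3) and (A4), $G_x(w)\ge(j/d)G_x(y,\dots,y)$, and $E[j/d]\ge u(y)$. Letting $x\to\infty$ and then $y\to\infty$ gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:fp}
Equation \eqref{eq:mf} has a unique solution in $\U$, and $u^*(\infty)=1$. If $v\in\U$ and $v\le1-\rho+\Psi(v)$, then $v\le u^*$.
\end{lemma}
\begin{proof}
By the Knaster--Tarski theorem there is a greatest solution, and it dominates every such $v$. Let $u_1,u_2$ be solutions, and suppose $c=\inf u_1/u_2<1$. Lemma~\ref{lem:psi}(i) and (ii) give
\[
u_1\ge1-\rho+c\Psi(u_2)=cu_2+(1-c)(1-\rho),
\]
which contradicts the definition of $c$. So $u_1\ge u_2$, and equality follows by symmetry. Finally, Lemma~\ref{lem:psi}(iv) gives $u^*(\infty)\ge1-\rho+\rho u^*(\infty)$.
\end{proof}

We will use the fact that integrable increments of a stationary real-valued process have mean zero. This follows by truncating the process and applying dominated convergence. In both models,
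\begin{equation}\label{eq:drift}
\int_{[0,x)}(1-U)\quad\text{has drift}\quad\Psi_M(U)(x)-U(x)+U(0).
\end{equation}
For $x=\infty$ this drift equals $\rho-1+U(0)$.

\begin{lemma}\label{lem:stat}
Two copies of the system with $U\ge U'$ stay ordered when they use the same ranks and marks, with services coupled by rank. A stationary distribution exists, and every stationary distribution satisfies
\begin{equation}\label{eq:balance}
EU(x)=1-\rho+E\Psi_M(U)(x).
\end{equation}
\end{lemma}
\begin{proof}
Service preserves the order of the sorted states. So does an arrival that samples without replacement, by (A1). Consider sampling with replacement. At a level with $U(x)=U'(x)$, the two samples have equally many entries at most $x$, so (A1) gives $n_x\le n_x'$. At a level with $U(x)>U'(x)$, it is enough that $n_x\le1$.

By (A2), the expected difference in total work between ordered copies does not increase. Comparing any two initial states with their coordinatewise maximum shows that the process is Feller. Start it empty and put $v(x)=\liminf_{t\to\infty}t^{-1}\int_0^tEU_s(x)\,ds$. From \eqref{eq:drift} and Lemma~\ref{lem:psi}(iv), we get $v(0)\ge1-\rho$ and $v(x)\ge v(0)+\lambda G_x(y,\dots,y)v(y)$. Letting $x\to\infty$ and then $y\to\infty$ gives $v(\infty)=1$. The time-averaged laws are therefore tight, and any limit point is stationary. Equation \eqref{eq:balance} follows from \eqref{eq:drift} at $x$ and at $\infty$.
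\end{proof}

From now on, the rule is bottom-up and $U$ has an arbitrary stationary distribution.

\section{Stein's method with barriers for the rate of convergence}

Fix a level $x_0\in\X$. For $0\le\theta\le(1-\rho)/3$, the \emph{lower barrier} $\ell_\theta$ is the greatest solution in $\U$ of
\begin{equation}\label{eq:low}
\ell(x)=1-\rho-3\theta+\theta\1\{x>x_0\}+(1+\theta)\Psi_M(\ell)(x).
\end{equation}
For $0\le\theta\le1/3$, the \emph{upper barrier} $h_\theta$ is the least solution in $\U$ of
\begin{equation}\label{eq:up}
h(x)=1\wedge\sup_{z\le x}\Big\{1-\rho+3\theta-\theta\1\{z>x_0\}+(1-\theta)\Psi_M(h)(z)\Big\}.
\end{equation}
Both right-hand sides are order-preserving maps of $\U$ into itself, so the barriers exist.

We treat the two barriers in parallel. The violation set and the test function are
\begin{align*}
B_\theta&=\{x:U(x)<\ell_\theta(x)\},&\Phi_\theta&=\int(\ell_\theta-U)^+&&\text{(lower case)},\\
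B_\theta&=\{x:U(x)>h_\theta(x)\},&\Phi_\theta&=\int(U-h_\theta)^+&&\text{(upper case)}.
\end{align*}
Let $I_\theta=\1\{x_0\in B_\theta\}$ and $N_\theta=\int_{B_\theta}A_M(U)$. In the queue-length model, let $S_\theta=\sum_{x\in B_\theta}(U(x+1)-U(x))$. In the workload model, let $S_\theta$ be the Lebesgue measure of $\{p:q_U(p)>q_{\ell_\theta}(p)\}$ in the lower case, and of $\{p:0<q_U(p)<q_{h_\theta}(p)\}$ in the upper case. The quantities $N_\theta$ and $S_\theta$ are the first-order effects of arrivals and service on $\Phi_\theta$. The next lemma uses properties of the barriers that are proved in Section~\ref{sec:bar}.

\begin{lemma}\label{lem:cross}
For either barrier and every $\theta$ in its range, $P(x_0\in B_\theta)\le6\exp(-M\theta^2/(11b))$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:loc}, $\Phi_\theta$ is finite for $\theta>0$, and $I_\theta,N_\theta,S_\theta\in[0,1]$ are nonincreasing in $\theta$. So $K(\theta)=E[S_\theta+N_\theta+2I_\theta]$ is nonincreasing and at most $4$.

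We first compute the drift of $\Phi_\theta$. Suppose $U(x)$ jumps from $y$ to $y'$. The integrand of $\Phi_\theta$ changes by
\[
\mp\1\{x\in B_\theta\}(y'-y)+r_\theta(x;y,y'),
\]
with the minus sign in the lower case. Here $r_\theta(x;y,y')$ is the distance from $y'$ to the barrier at $x$ if exactly one of $y,y'$ violates the barrier, and is zero otherwise.

In the queue-length model, service raises $U(x)$ by $1/M$ at rate $M(U(x+1)-U(x))$. In the workload model, $\Phi_\theta$ equals $\int_0^1(q_U-q_{\ell_\theta})^+dp$ or $\int_0^1(q_{h_\theta}-q_U)^+dp$, and between arrivals $q_U(p)$ decreases at unit rate while positive. In both models the drift of $\Phi_\theta$ is therefore $\pm(N_\theta-S_\theta)+R_\theta$, with the plus sign in the lower case, where
\begin{align*}
R_\theta={}&\lambda M\,E_{\mathbf p,\xi}\int r_\theta\Big(x;U(x),U(x)-\frac{n_x}M\Big)dx\\
&+\sum_xM\big(U(x+1)-U(x)\big)\,r_\theta\Big(x;U(x),U(x)+\frac1M\Big).
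\end{align*}
The sum is present only in the queue-length model.

Lemma~\ref{lem:diss} states that $S_\theta\ge(1+\theta)N_\theta+\theta I_\theta$ in the lower case and $S_\theta\le(1-\theta)N_\theta-\theta I_\theta$ in the upper case. In either case the first-order term equals $-|S_\theta-N_\theta|$, and rearranging gives
\[
\theta(S_\theta+N_\theta+2I_\theta)\le(2\pm\theta)|S_\theta-N_\theta|\le3|S_\theta-N_\theta| .
\]
The increments of $\Phi_\theta$ are bounded by the work added and served per server, so they are integrable. Stationarity yields
\begin{equation}\label{eq:bar}
\theta K(\theta)\le3\,ER_\theta .
\end{equation}

Next we average the remainder over $\theta$. Put $\sigma=b/M\le1$, and let $\sigma\le\alpha<\beta$ lie in the range of $\theta$. Every jump has $|y-y'|\le\sigma$. By Lemma~\ref{lem:loc}(i), the barrier at $x$ moves monotonically in $\theta$, with speed at least one as long as it can be violated. Hence $\int_\alpha^\beta r_\theta\,d\theta\le(y-y')^2/2$. If this integral is nonzero, then $y$ or $y'$ violates the barrier with parameter $\alpha$, so $y$ violates the barrier with parameter $\alpha-\sigma$. Thus
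\[
\int_\alpha^\beta r_\theta(x;U(x),y')\,d\theta\le\frac\sigma2\,|U(x)-y'|\,\1\{x\in B_{\alpha-\sigma}\}.
\]
It follows that $\int_\alpha^\beta R_\theta\,d\theta\le\frac\sigma2(N_{\alpha-\sigma}+S_{\alpha-\sigma})$. Integrating \eqref{eq:bar} gives
\[
(\beta^2-\alpha^2)K(\beta)\le3\sigma K(\alpha-\sigma).
\]

Let $\theta_j=\sqrt{12j\sigma}$. As long as $\theta_{j+1}$ is in range, take $\alpha=\theta_j+\sigma$ and $\beta=\theta_{j+1}$. Then $\beta^2-\alpha^2=12\sigma-2\theta_j\sigma-\sigma^2\ge9\sigma$, so $K(\theta_{j+1})\le K(\theta_j)/3$. Therefore
\[
P(x_0\in B_\theta)\le\tfrac12K(\theta)\le2\cdot3^{-\lfloor\theta^2/(12\sigma)\rfloor}\le6e^{-\theta^2/(11\sigma)}.\qedhere
\]
\end{proof}

This gives the main theorem.

\begin{theorem}\label{thm:main}
In either model, under any bottom-up rule, for every $M$, every $x\in\X$ and every $t\ge0$,
\begin{equation}\label{eq:tail}
P\left(\left|\frac{U(x)}{u^*(x)}-1\right|>\frac{t+\delta}{1-\rho}\right)\le12\exp\left(-\frac{Mt^2}{100b}\right).
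\end{equation}
Consequently,
\begin{equation}\label{eq:mse}
E\big(U(x)-u^*(x)\big)^2\le E\left(\frac{U(x)}{u^*(x)}-1\right)^2\le\frac{700b/M+2\delta^2}{(1-\rho)^2}.
\end{equation}
When $b=1$ and sampling is with replacement, the last bound can be replaced by $350/(M(1-\rho)^2)$.
\end{theorem}
\begin{proof}
Take $x_0=x$, $\theta=t/3$ and $\varepsilon=(t+\delta)/(1-\rho)$. The event $U(x)<(1-\varepsilon)u^*(x)$ is empty unless $\varepsilon<1$. Since $u^*\ge1-\rho$, the event $U(x)>(1+\varepsilon)u^*(x)$ is empty unless $t<1$. In the remaining cases $\theta$ is in range, and by Lemma~\ref{lem:loc}(ii) each event implies that the corresponding barrier is violated at $x_0$. Lemma~\ref{lem:cross} gives \eqref{eq:tail}.

Let $\zeta=((1-\rho)|U(x)/u^*(x)-1|-\delta)^+$. Integrating \eqref{eq:tail} gives $E\zeta^2\le100(1+\log12)b/M\le350b/M$. The mean-square bounds follow.
\end{proof}

The factor $b$ cannot be removed. In the queue-length model, let each arrival add one task to all $d=b$ sampled servers, and put $e_x=U(x)-u^*(x)$. Then $U(0)$ has drift $e_1-(1+\rho)e_0$, and arrivals contribute at least $\rho(1-\rho)^2b/M$ to its mean quadratic variation per unit time. Stationarity of $e_0^2$ gives $\max\{Ee_0^2,Ee_1^2\}\ge\rho(1-\rho)^2b/(6M)$.

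The next corollary gives a rate of convergence to the large-batch limit of \cite{YSK15}.

\begin{cor}\label{cor:bf}
Consider batch-filling with $k$ tasks per batch and $d=\gamma k\le M$ samples, where $\gamma\ge1$. Let $u^\infty(x)=\min\{1,(1-\rho)(1+\rho\gamma)^x\}$. There is $C$, depending only on $\rho$ and $\gamma$, such that
\[
\sup_xE\big(U(x)-u^\infty(x)\big)^2\le C\left(\frac kM+\frac1k\right).
\]
\end{cor}
\begin{proof}
We have $u^*(x)=1-\rho+\rho E\min\{1,k^{-1}\sum_i(x-w_i)^+\}$, where the $w_i$ are i.i.d.\ with distribution function $u^*$. The normalized sum has mean $\gamma\sum_{z<x}u^*(z)$ and standard deviation at most $x\sqrt{\gamma/k}$. The function $u^\infty$ solves the same recursion with the sum replaced by its mean. By induction, $|u^*-u^\infty|=O(k^{-1/2})$ up to the first level at which $u^\infty=1$. Monotonicity extends this to all higher levels. Now apply \eqref{eq:mse} with $b=k$ and $\delta^2\le\gamma k/M$.
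\end{proof}

For the power-of-$d$-choices, expectations are accurate to order $1/M$, with a constant that does not depend on $d$. Let $Y$ be the state of the chosen server just before a job joins it. Under LL($d$) with first-come first-served service, $Y$ is the waiting time.

\begin{theorem}\label{thm:bias}
In either model, let each job join the least loaded of $d$ servers sampled with replacement, and let $\eta=350/(M(1-\rho)^2)$. For every $d$, every job size distribution with finite mean and every $x\in\X$,
\[
0\le u^*(x)-EU(x)\le\eta,\qquad 0\le P(Y>x)-(1-u^*(x))^d\le\eta .
\]
\end{theorem}
\begin{proof}
Let $H(u)=1-(1-u)^d$. Since arrivals are Poisson, $P(Y\le x)=EH(U(x))$. Also $\Psi_M(u)(x)=\Psi(u)(x)=\int H(u(z))\,\kappa_x(dz)$ for a positive measure $\kappa_x$ that does not depend on $u$. Put $\bar u=EU$. Jensen's inequality and \eqref{eq:balance} give $\bar u\le1-\rho+\Psi(\bar u)$. So $\bar u\le u^*$ by Lemma~\ref{lem:fp}, and $EH(U)\le H(u^*)$.

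For $u\in(0,1]$ and $y\in[0,1]$,
\[
H(u)+H'(u)(y-u)-H(y)=(y-u)^2\int_0^1(1-s)\big(-H''(u+s(y-u))\big)\,ds .
\]
Since $-H''$ is nonincreasing, the integral is largest at $y=0$. The left-hand side is therefore at most $(H(u)-uH'(u))(y/u-1)^2$.

Let $\beta=\sup_x(1-\bar u(x)/u^*(x))$. At every level, Theorem~\ref{thm:main} now gives
\[
H(u^*)-EH(U)\le\beta u^*H'(u^*)+\eta\big(H(u^*)-u^*H'(u^*)\big)\le(\beta\vee\eta)H(u^*).
\]
Integrating against $\kappa_x$ yields $u^*-\bar u\le(\beta\vee\eta)(u^*-1+\rho)\le(\beta\vee\eta)\rho u^*$. Hence $\beta\le\rho(\beta\vee\eta)$, which forces $\beta\le\eta$. Both claims follow.
\end{proof}

\section{Comparison properties of the barriers}\label{sec:bar}

This section proves the deterministic facts used above. Here $U$ is any state of the $M$-server system.

\begin{lemma}\label{lem:loc}
The barriers have the following properties.
\begin{itemize}
\item[(i)] If $\theta<\theta'$, then $\ell_{\theta'}\le\ell_\theta-(\theta'-\theta)$ and $h_{\theta'}\ge1\wedge(h_\theta+\theta'-\theta)$.
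\item[(ii)] With $\varepsilon=(3\theta+\delta)/(1-\rho)$, we have $\ell_\theta\ge(1-\varepsilon)u^*$ and $h_\theta\le(1+\varepsilon)u^*$.
\item[(iii)] If $\theta>0$, then $h_\theta(x)=1$ for all large $x$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $F_\theta$ be the map in \eqref{eq:low}. Since $\Psi_M\le1$, we have $F_{\theta'}\le F_\theta-(\theta'-\theta)$. So $\ell_{\theta'}\le F_\theta(\ell_{\theta'})$, which implies $\ell_{\theta'}\le\ell_\theta$ because $\ell_\theta$ is the greatest fixed point. Then $\ell_{\theta'}\le F_{\theta'}(\ell_\theta)\le\ell_\theta-(\theta'-\theta)$. For $h_\theta$, the expression in braces in \eqref{eq:up} increases in $\theta$ with slope at least one, and the argument is symmetric.

(ii) For the lower barrier we may assume $\varepsilon\le1$. Then $v=(1-\varepsilon)u^*+\delta$ belongs to $\U$. By Lemma~\ref{lem:psi}(ii) and (iii),
\[
F_\theta(v)\ge1-\rho-3\theta+(1-\varepsilon)(u^*-1+\rho)=v .
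\]
Hence $\ell_\theta\ge v$.

For the upper barrier, put $\tilde u=1\wedge(1+\varepsilon)u^*$ and $v=1\wedge((1+\varepsilon)u^*-\delta)$. Both belong to $\U$, and
\[
\Psi_M(v)\le\Psi(\tilde u)\le(1+\varepsilon)\Psi\Big(\frac{\tilde u}{1+\varepsilon}\Big)\le(1+\varepsilon)(u^*-1+\rho).
\]
The expression in braces in \eqref{eq:up}, evaluated at $v$, is thus at most $(1+\varepsilon)u^*(z)-\delta$. The map sends $v$ below $v$, so $h_\theta\le v$.

(iii) Suppose $h_\theta<1$ everywhere, and let $c=h_\theta(\infty)\le1$. Lemma~\ref{lem:psi}(iv) gives
\[
c\ge1-\rho+2\theta+(1-\theta)\rho c\ge1-\rho+\rho c+\theta,
\]
which is impossible.
\end{proof}

The next lemma is the one-sided form of $\ell^1$ non-expansion.

\begin{lemma}\label{lem:kato}
If $u,v\in\U$ and $B=\{x:u(x)<v(x)\}$, then $\int_BA_M(u)\le\int_BA_M(v)$.
\end{lemma}
\begin{proof}
Let $C_w(x)=\#\{i:w_i\le x\}$, so that $n_x(w,\xi)=C_w(x)-C_{T_\xi w}(x)$. Fix the ranks and set $w=q_u(\mathbf p)$, $w'=q_v(\mathbf p)$ and $z=w\vee w'$. Then $C_z=C_w\wedge C_{w'}$. For almost every $x$ (every $x$ in the queue-length model), $C_w(x)=\#\{i:p_i\le u(x)\}$, and likewise for $w'$. So $C_z=C_w$ on $B$ and $C_z=C_{w'}$ off $B$.

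By (A1), $C_{T_\xi z}\le C_{T_\xi w}\wedge C_{T_\xi w'}$. Thus $n_x(w,\xi)\le n_x(z,\xi)$ on $B$, and $n_x(w',\xi)\le n_x(z,\xi)$ off $B$. By (A3),
\[
E_\xi\int_Bn_x(w,\xi)\,dx+E_\xi\int_{B^c}n_x(w',\xi)\,dx\le G_\infty(z)\le G_\infty(w')<\infty .
\]
Subtract the second term on the left and average over the ranks.
\end{proof}

\begin{lemma}\label{lem:diss}
Let $\theta>0$. In the lower case $S_\theta\ge(1+\theta)N_\theta+\theta I_\theta$. In the upper case $S_\theta\le(1-\theta)N_\theta-\theta I_\theta$.
\end{lemma}
\begin{proof}
We drop the subscript $\theta$. In the workload model, $\ell$ is left-continuous and $h$ is continuous. For $u\in\{\ell,h\}$, let $\mu_u$ be the measure on $\X$ with $\mu_u([0,x))=u(x)-u(0)$. We first show that
\begin{equation}\label{eq:serv}
S\ge\mu_\ell(B)\quad\text{(lower case)},\qquad S\le\mu_h(B)\quad\text{(upper case)}.
\end{equation}

In the queue-length model, let $e=\ell-U$ or $e=U-h$. Then $B=\{e>0\}$ is finite, and
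\[
\sum_{x\in B}\big(e(x+1)-e(x)\big)\le\sum_{x\ge0}\big(e^+(x+1)-e^+(x)\big)=-e^+(0)\le0 .
\]
This is \eqref{eq:serv}.

In the workload model, $q_u$ maps Lebesgue measure on $(u(0),u(\infty))$ to $\mu_u$. If $p>\ell(0)$ and $x=q_\ell(p)\in B$, then $U(x)<\ell(x)\le p$, so $q_U(p)>x$. This proves the lower case. If $0<q_U(p)<q_h(p)=x$, then $U(x)\ge p=h(x)$. The inequality is strict unless $p$ is a multiple of $1/M$, and then $x\in B$. This proves the upper case.

By \eqref{eq:low} and Lemma~\ref{lem:kato},
\[
\mu_\ell(B)=(1+\theta)\int_BA_M(\ell)+\theta I\ge(1+\theta)N+\theta I .
\]
This settles the lower case.

For the upper case, let $g(z)$ be the expression in braces in \eqref{eq:up}. Since $g-(1-\theta)\Psi_M(h)$ is nonincreasing, $\mu_h\le(1-\theta)A_M(h)\,dx$ as measures. Suppose $I=1$. Then $h(x_0)<1$, so $h(x_0)=g(x_0)$. The interval $D=\{x\ge x_0:h(x)=h(x_0)\}$ is bounded by Lemma~\ref{lem:loc}(iii), and it lies in $B$ because $U$ is nondecreasing. For $x>\sup D$, the supremum in \eqref{eq:up} is attained at $z=x$. Hence
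\[
\mu_h([x_0,x))\le g(x)-g(x_0)=(1-\theta)\int_{[x_0,x)}A_M(h)-\theta .
\]
Take $x=\sup D+1$ in the queue-length model and $x\downarrow\sup D$ in the workload model. This gives $\mu_h(D)\le(1-\theta)\int_DA_M(h)-\theta$. So, for either value of $I$,
\[
\mu_h(B)\le(1-\theta)\int_BA_M(h)-\theta I\le(1-\theta)N-\theta I,
\]
where the last step is Lemma~\ref{lem:kato}.
\end{proof}

\section{A matching lower bound for the power-of-two-choices}

This section considers LL(2) with replacement and $\rho\in[0.9,1)$. Jobs of size $1$ arrive at rate $5M/6$, and jobs of size $L\ge1$ arrive at rate $(\rho-5/6)M/L$. When $L$ is large, the long jobs make the capacity left for short jobs fluctuate slowly by about $M^{-1/2}$. The short jobs amplify this by $1/(1-\rho)$. We prove the amplification first.

With $H(u)=2u-u^2$ and $f(z)=\lambda P(\xi>z)\le1$, we have $\Psi(u)(x)=\int_0^xH(u(y))f(x-y)\,dy$.

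\begin{lemma}\label{lem:amp}
There is $r$, depending on $\rho$ but not on $L$, such that $u^*(r)\ge3/4$ and the following holds. If $\gamma>0$ and $v\in\U$ satisfies $v\le1-\rho-\gamma+\Psi(v)$ on $[0,r]$, then $\sup_{[0,r]}(u^*-v)\ge\gamma/(16(1-\rho))$.
\end{lemma}
\begin{proof}
Since $f\ge5/6$ on $[0,1)$, we have $u^*(x+1)\ge\frac56H(u^*(x))$. The iterates of $\frac56H$ started at $1-\rho$ increase to $4/5$. So there is $r=r(\rho)$ with $u^*(r-1)\ge3/4$. The function $u^*$ is Lipschitz, and it equals $1/2$ at some $x\le r-1$. There $u^*(x+1)\ge5/8$. Hence its derivative $\varphi$ is at least $1/8$ on a subset of $[0,r]$ of positive measure.

Define the positive Volterra operator $\Gamma e(x)=\int_0^xH'(u^*(y))e(y)f(x-y)\,dy$. Differentiating \eqref{eq:mf} gives, almost everywhere,
\[
\varphi=H(1-\rho)f+\Gamma\varphi\le2(1-\rho)+\Gamma\varphi .
\]
By concavity of $H$, the function $e=u^*-v$ satisfies $e\ge\gamma+\Gamma e$ on $[0,r]$. So $\psi=e-\gamma\varphi/(2(1-\rho))$ satisfies $\psi\ge\Gamma\psi\ge\Gamma^2\psi\ge\cdots$. The kernel is bounded, so $\Gamma^n\psi\to0$ on $[0,r]$. Thus $\psi\ge0$ almost everywhere, and the claim follows.
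\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $M\ge1$ and $\rho\in[0.9,1)$, there is a two-point job size distribution for which LL(2) with replacement at load $\rho$ satisfies
\[
\sup_x\big\{P(Y>x)-(1-u^*(x))^2\big\}\ \ge\ \sup_xE\big(U(x)-u^*(x)\big)^2\ \ge\ c\,\min\Big\{1,\frac1{M(1-\rho)^2}\Big\}.
\]
Together with Theorems~\ref{thm:main} and~\ref{thm:bias}, this shows that the worst case of each error over job size distributions of finite mean has exact order $\min\{1,1/(M(1-\rho)^2)\}$.
\end{theorem}
\begin{proof}
The first inequality holds because $P(Y>x)=E(1-U(x))^2$ and $EU\le u^*$. For the second, fix $M$ and $\rho$, take $r$ from Lemma~\ref{lem:amp}, and let $L$ be sufficiently large. Put
\[
\epsilon=M^{-1/2},\qquad\bar t=100L,\qquad\Delta=e^{750}\sup_x\big(E(U(x)-u^*(x))^2\big)^{1/2}.
\]
We show that $\Delta\ge\min\{10^{-6}/12,\ \epsilon/(64(1-\rho))\}$. We may assume $12\Delta\le10^{-6}$.

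\emph{Step 1: a change of measure.} Let $U_t$ be stationary. Let $U_t'$ have the same initial state and the same arrivals, and offer it an additional independent Poisson stream of size-$L$ jobs at rate $\sqrt M/L$. An additional job is accepted only if its smaller rank is at most $1/2$ and $U_{t-}'(r)\ge2/3$. An accepted job thus joins a server with workload at most $r$. By Lemma~\ref{lem:stat}, $U_t'\le U_t$.

The marked arrival process of $U'$ has intensity $(1+\chi)\nu$, where $\nu$ is the original intensity. The function $\chi$ is predictable, vanishes for short jobs, and lies between $0$ and $\epsilon/(\rho-5/6)$. Its likelihood ratio on $[0,\bar t]$ is
\[
\Lambda=\exp\Big(-\int\chi\,d\nu\Big)\prod_{\text{arrivals}}(1+\chi).
\]
Now $\Lambda^2$ is the product of a mean-one exponential martingale and $\exp(\int\chi^2d\nu)$. Also $\int\chi^2d\nu\le100/(\rho-5/6)\le1500$. So $E\Lambda^2\le e^{1500}$, and the Cauchy--Schwarz inequality gives
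\begin{equation}\label{eq:cs}
E|U_t'(x)-u^*(x)|\le\Delta\qquad\text{for all }t\le\bar t\text{ and all }x.
\end{equation}
Since $u^*(r)\ge3/4$, the event $\mathcal E_t=\{U_t'(r)<2/3\}$ has probability at most $12\Delta\le10^{-6}$.

\emph{Step 2: the additional work displaces idle time.} Let
\[
V_t=\int_0^\infty(U_t-U_t')(x)\,dx,\qquad Z_t=\int_0^\infty x\,(U_t-U_t')(x)\,dx .
\]
These are the differences between the two systems in mean workload and in half the mean squared workload. Let $J_t$ be the accepted additional work per server by time $t$. Then
\begin{equation}\label{eq:work}
V_t=J_t-\int_0^t\big(U_s(0)-U_s'(0)\big)\,ds .
\end{equation}
In particular, $V_t$ is at most $L/M$ times a Poisson variable of mean $100\sqrt M$. So $EV_t^2\le2(\epsilon\bar t)^2$.

Service decreases $Z_t$ at rate $V_t$. Accepted jobs increase it at mean rate at most $\epsilon(r+L/2)$. Common arrivals increase it at mean rate
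\[
\rho\int_0^\infty\big((1-U_t')^2-(1-U_t)^2\big)\,dx\le r+\tfrac23V_t+2V_t\1_{\mathcal E_t}.
\]
Here we used that, off $\mathcal E_t$, both tails are at most $1/3$ above level $r$. All these rates are integrable, $Z_0=0$ and $Z_{\bar t}\ge0$. Hence, for large $L$,
\[
\frac1{\bar t}\int_0^{\bar t}EV_t\,dt\le3\Big(2r+\frac{\epsilon L}2+2\sqrt2\cdot10^{-3}\epsilon\bar t\Big)\le\frac{\epsilon\bar t}{16}.
\]
So there is a deterministic $\tau\in[\bar t/2,\bar t]$ with $EV_\tau\le\epsilon\bar t/8\le\epsilon\tau/4$. On the other hand, $EJ_\tau\ge\frac34(1-10^{-6})\epsilon\tau$. Define $v(x)=\tau^{-1}\int_0^\tau EU_t'(x)\,dt$. Since $EU_t(0)=1-\rho$, equation \eqref{eq:work} gives
\[
v(0)\le1-\rho-\epsilon/3 .
\]

\emph{Step 3: amplification.} For $x\le r$, the quantity $\int_0^x(1-U_t')$ stays in $[0,r]$. Its drift is given by \eqref{eq:drift}, plus at most $r/L$ from accepted jobs. Averaging over $[0,\tau]$ and using the concavity of $H$, we obtain for large $L$
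\[
v(x)\le v(0)+\Psi(v)(x)+\frac rL+\frac r\tau\le1-\rho-\frac\epsilon4+\Psi(v)(x).
\]
Lemma~\ref{lem:amp} gives $\sup(u^*-v)\ge\epsilon/(64(1-\rho))$, while \eqref{eq:cs} gives $\sup(u^*-v)\le\Delta$. This completes the proof.
\end{proof}

\section{Conclusions}

For every bottom-up rule, the stationary profile concentrates at each level around its mean-field value, with constants that depend on neither the rule nor the job sizes. For LL(2) with replacement and $\rho\ge0.9$, the worst-case error has exact order $\min\{1,1/(M(1-\rho)^2)\}$. The distribution that attains this order depends on $M$ and $\rho$, so a fixed distribution may have a smaller error in heavy traffic. We did not try to optimize the constants.

Our bounds hold level by level, and we do not know whether \eqref{eq:mse} remains true, with another constant, when a supremum over levels is placed inside the expectation. The conditions do not cover queue-length routing with non-exponential service, or pooling on the service side as in \cite{TX12}.

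\end{document}
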